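# Non-negative ℓ₀ minimization is hard to approximate within n/polylog(n), assuming NP ⊄ BPSUBEXP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen, Soussen, Idier and Djermoune proved that ℓ₀ minimization problems with non-negativity constraints are NP-hard, and asked how well they can be approximated. For a dictionary with $n$ atoms, the ratio $O(n/\log n)$ is attainable in polynomial time. We show that this is optimal up to the exponent of the logarithm, under a standard complexity assumption. If, for some $0<\gamma<1$, 3SAT instances of size $N$ cannot be decided in randomized time $2^{O(N^\gamma)}$, then no polynomial-time algorithm attains the ratio $n/(\log n)^{C/\gamma}$, where $C$ is an absolute constant. The bound holds for the non-negative penalized problem with every $\lambda>0$, and for the number of atoms used in both non-negative constrained problems. Least squares without sign constraints is not covered.**

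## I. INTRODUCTION

Let $A$ be an $m\times n$ dictionary and $y$ a data vector. When the unknown coefficients are concentrations or intensities, one looks for a sparse non-negative $x$ with $Ax\approx y$. The usual formulations are

$$\min_{x\ge0,\ \|y-Ax\|_2\le\epsilon}\|x\|_0 \qquad(\ell_0C+)$$

$$\min_{x\ge0,\ \|x\|_0\le K}\|y-Ax\|_2^2 \qquad(\ell_0C'+)$$

$$\min_{x\ge0}\ \|y-Ax\|_2^2+\lambda\|x\|_0. \qquad(\ell_0P+)$$

Nguyen *et al.* [1] proved that the penalized problem is NP-hard for $0<\lambda<3$, with or without the sign constraint and for every loss $\|y-Ax\|_p^p$, $p\ge1$. They also proved NP-hardness of $(\ell_0C+)$ and $(\ell_0C'+)$, and raised the question of approximability.

We answer this question for the three non-negative problems, up to the exponent of a logarithm. An elementary algorithm loses a factor $O(n/\log n)$. We prove that, unless NP ⊆ BPSUBEXP, every polynomial-time algorithm loses a factor $n/(\log n)^{O(1)}$. In the hard instances, $y$ is an exact non-negative combination of polylogarithmically many atoms. Yet no efficient algorithm can always fit $y$ with non-negative coefficients, even if it may use a $1/\mathrm{polylog}(n)$ fraction of the dictionary.

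Section II reviews earlier work and gives a reduction for non-negative linear systems. Section III derives the lower and upper bounds for the minimization problems. Section IV lists what remains open.

## II. HARDNESS OF SPARSE NON-NEGATIVE LINEAR SYSTEMS

### A. Background on approximation

Inputs are rational and written in binary, and logarithms are in base two. An algorithm has *ratio* $\rho(n)$ if, on all feasible instances with $n$ large enough, it returns a feasible point whose objective is at most $\rho(n)$ times the optimum. Randomized algorithms must succeed with probability at least $2/3$.

A 3SAT instance has *size* $N$ if it has $N$ variables and at most $N$ clauses. This can be arranged by adding unused variables. For $0<\gamma<1$, consider the following assumption.

**(H$_\gamma$)** No randomized algorithm decides 3SAT instances of size $N$ in time $2^{O(N^\gamma)}$.

The statement NP ⊄ BPSUBEXP means that (H$_\gamma$) holds for some $\gamma>0$, however small. The algorithms that refuted the exponential time hypothesis in 2026 save only polylogarithmic factors in the exponent [2, 3], so they do not contradict (H$_\gamma$).

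### B. Existing analyses

The proofs in [1] adapt the exact-cover reductions of Natarajan [4] and Davis *et al.* [5], and concern exact optimization. Their restriction $\lambda<3$ can be removed by rescaling $A$ and $y$. Chen *et al.* [6] proved hardness of additive approximation for penalized problems.

For multiplicative approximation, Amaldi and Kann [7] excluded the ratio $2^{\log^{1-\delta}n}$ for sparse solutions of linear systems, assuming that NP has no quasi-polynomial algorithms. The closest earlier work is that of Foster, Karloff and Thaler [8]. They obtained the same ratio, under the randomized version of this assumption, even when a large residual is allowed. They also obtained $n^{\Omega(1)}$ under a form of the projection games conjecture. Their intended solutions are binary, so their bounds apply to non-negative problems.

For the sparsest non-zero vector of a real subspace, Bhattiprolu *et al.* [9] obtained $n^{c/\log\log n}$ under the assumption used here. Over finite fields, NP-hardness within a fixed polynomial factor was established in a 2026 report by OpenAI; see the account in [10]. None of these bounds reaches $n/\mathrm{polylog}(n)$.

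Our proof borrows several ideas. Linear programs whose variables are probabilities of events go back to Sherali and Adams [11]. Low-degree encodings, their restrictions to lines, and recursive composition come from the theory of probabilistically checkable proofs [12]. Dinur *et al.* [13] applied such tools to short linear combinations of assignments. Lemma II.3 constructs an extractor in the sense of [14], and related objects were used for inapproximability in [15, 16]. We prove the properties that we need.

### C. New analysis

**Theorem II.1.** *There are an absolute integer constant $C_0$ and a randomized algorithm with the following properties. Given a 3SAT instance of size $N\ge2$ and an integer $L\ge0$, it runs in time polynomial in $2^LN$. It outputs $A\in\{0,\pm1\}^{m\times n}$, $y\in\{0,1\}^m$ and an integer $k$, with*

$$m,n\le 2^LN^{C_0},\qquad k\le N^{C_0}.$$

- *If the instance is satisfiable, then $Ax=y$ has a binary solution with exactly $k$ ones.*
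- *Otherwise, with probability at least $2/3$, every solution $x\ge0$ has $\|x\|_0>2^L$.*

The essential feature is that $n$ exceeds the sparsity bound $2^L$ only by a fixed polynomial in $N$, whatever the value of $L$.

We prove a more general statement that lends itself to recursion. A *measure* $\nu$ on a finite set is a non-negative function on it. We write $\nu(S)$ for its sum over $S$ and $|\nu|$ for its total mass.

A *query* on $\mathbb F_2^N$ is a linear map $Q$ into a binary vector space with at most $N^{150}$ elements. Fix a list of at most $N^{150}$ queries. A *relaxation* is a homogeneous real linear system with coefficients in $\{0,\pm1\}$. Its variables include a *mass* $x_\star$ and *outputs* $x_{Q,v}$, and its equations imply $\sum_vx_{Q,v}=x_\star$ for each $Q$. Its *size* is the number of variables plus the number of equations.

The relaxation has *weight* $k$ if, for every $z\in\mathbb F_2^N$, it has a binary solution with exactly $k$ ones in which $x_\star=1$ and $x_{Q,Q(z)}=1$ for all $Q$. It is *$L$-sound* if, for every solution $x\ge0$ with $\|x\|_0\le2^L$, there is a measure $\nu$ on $\mathbb F_2^N$ such that $|\nu|\le x_\star$ and

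$$\sum_v\big|x_{Q,v}-\nu(Q^{-1}(v))\big|\le N^{-5}x_\star\quad\text{for every }Q.\tag{1}$$

**Proposition II.2.** *There is an absolute constant $C_1$ with the following property. For all integers $N\ge2$, $L\ge0$ and every list of queries as above, a randomized algorithm builds a relaxation of size at most $2^LN^{C_1}$ and weight at most $N^{C_1}$, in time polynomial in $2^LN$. The relaxation is $L$-sound with probability at least $2/3$.*

To deduce Theorem II.1, take as queries the projections on the variables of each clause. Add the equation $x_\star=1$, and add $x_{Q,v}=0$ whenever $v$ falsifies the clause. A satisfying assignment gives the required binary solution.

Conversely, suppose that the relaxation is $L$-sound and that a solution $x\ge0$ has at most $2^L$ non-zero entries. By (1), $|\nu|\ge1-N^{-5}$, while the assignments falsifying some clause have mass at most $N^{-4}$. Hence a satisfying assignment exists.

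The proof of the proposition has four steps: (1) construct an encoding and a random forest; (2) construct the relaxation; (3) construct a sparse solution from a point; (4) construct a measure from a sparse solution.

The last step uncovers the measure one coordinate at a time. Each prefix found so far occupies its own cell of a partition, and is moved to a fresh partition after each coordinate. A recursive check in dimension about $\sqrt N$ limits the mass lost during these moves. The error of this check is proportional to the mass *already lost*. Thus its required accuracy does not depend on the accuracy sought in (1), which keeps the total overhead polynomial.

Let $N_0$ be a sufficiently large absolute constant. If $N<N_0$ or $L\ge N$, use one variable $x_z$ for each $z$, with equations $x_\star=\sum_zx_z$ and $x_{Q,v}=\sum_{Q(z)=v}x_z$. Then (1) holds with zero error, and the size and weight bounds hold for $C_1$ large enough. From now on, $N\ge N_0$ and $L<N$. Constants in $O(\cdot)$ are independent of $N_0$ and $C_1$.

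#### 1) Construction of an encoding and a forest

Let $q$ be a power of two with $N^{70}\le q<2N^{70}$, and put $\Omega=\mathbb F_q^{604}$. Choose $H\subset\mathbb F_q$ of size $\lceil N^{1/4}\rceil$. The coordinates of $z$ and the output bits of all queries are at most $N^{151}\le|H|^{604}$ linear forms. Assign them to distinct points of $H^{604}$.

Let $P_z$ be the polynomial, of degree less than $|H|$ in each variable, that takes the values of these forms at their points and vanishes on the rest of $H^{604}$. The map $z\mapsto P_z$ is additive and injective, and the total degree is at most $d=604(|H|-1)$. By the Schwartz–Zippel lemma,

$$\Pr_{\xi\in\Omega}[P_z(\xi)=P_{z'}(\xi)]\le d/q\le N^{-69}\qquad(z\ne z').\tag{2}$$

Take $N^{42}$ complete binary trees of depth $2N$. Independently for each internal node, draw a uniform point $\xi\in\Omega$ and a uniform $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$. At that node, $z$ goes left or right according to $\pi(P_z(\xi))$.

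We identify a node with the set of points reaching it, and write $T_b(z)$ for the node of depth $b$ reached by $z$ in the tree $T$. The symbol $\mathbb E_T$ denotes the average over the forest. Put $\Lambda=N^{30}$.

**Lemma II.3.** *With probability at least $1-2^{-N}$, the following holds for every measure $\mu$ on $\mathbb F_2^N$, every $b\le2N$ and every positive $\omega\ge2^{-b}|\mu|$:*

$$\mathbb E_T\ \mu\{z:\ \mu(z)\le\omega,\ \mu(T_b(z))>\Lambda\omega\}\le3N^{-9}|\mu|.$$

*Proof.* Put $\Delta=N^{20}$. We first show, by induction on $a\le2N$, that every $f:\mathbb F_2^N\to[0,1]$ with $|f|\le\Delta2^a$ satisfies

$$\mathbb E_T\sum_{V\text{ of depth }a}(f(V)-\Delta)_+\le a\sqrt\Delta\,2^a.\tag{3}$$

This is clear for $a=0$. Fix the tests above depth $a$, and suppose that (3) holds. By convexity, it suffices to prove the next case for indicators of sets $S$ with $|S|\le\Delta2^{a+1}$.

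In each node $V$ of depth $a$, fix a subset $S_V\subseteq S\cap V$ of size $\min(|S\cap V|,2\Delta)$. Let $Y_V\in[0,2\Delta]$ be the absolute difference between the numbers of its points sent left and right. The two children of $V$ contribute at most

$$(|S\cap V|-2\Delta)_++Y_V/2$$

to the sum at depth $a+1$. By (3) for $f=\frac12\mathbf 1_S$, the first terms contribute at most $a\sqrt\Delta\,2^{a+1}$ on average. It therefore suffices that the mean of all the $Y_V$ be at most $4\sqrt\Delta$.

For $z\ne z'$, the signs $(-1)^{\pi(P_z(\xi))}$ and $(-1)^{\pi(P_{z'}(\xi))}$ have expected product equal to the probability in (2). Hence $\mathbb EY_V^2\le2\Delta+4\Delta^2N^{-69}\le4\Delta$, and $\mathbb EY_V\le2\sqrt\Delta$. The $N^{42}2^a$ variables $Y_V$ are independent, so Hoeffding's inequality bounds the failure probability for $S$ by $\exp(-2^{a+1}N^{22})$. There are at most $(2^N+1)^{\Delta2^{a+1}}\le\exp(2^{a+1}N^{21})$ sets $S$. The union bound over $S$ and $a$ is less than $2^{-N}$.

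Now assume (3) for all $a$, and normalize $|\mu|=1$. We may suppose that $\Lambda\omega<1$. Choose $a$ with $\Delta2^a\le1/\omega<\Delta2^{a+1}$, so that $0\le a\le b$. In each tree, fewer than $1/(\Lambda\omega)$ nodes of depth $b$ have mass above $\Lambda\omega$. Their ancestors form a fraction at most $2\Delta/\Lambda$ of the nodes of depth $a$.

Apply (3) to $f(z)=\Delta2^a\mu(z)\mathbf 1[\mu(z)\le\omega]$. On average, the points with $\mu(z)\le\omega$ in these ancestors have mass at most $2\Delta/\Lambda+a/\sqrt\Delta\le3N^{-9}$. ∎

#### 2) Construction of the relaxation

Put $J=L+\lceil8\log N\rceil\le2N$. For $0\le i\le N$, let $Z_i$ be the span of the unit vectors $e_1,\dots,e_i$. Let $z^{(i)}$ be obtained from $z$ by setting its later coordinates to zero.

A *seed* is a pair $r=(T,\xi)$, with $T$ in the forest and $\xi\in\Omega$. For all seeds $r,s$ and all $0\le a,b\le J$, list the following partitions of $Z_i$. We call $i$ their *level*, and write $\vee$ for common refinement.

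- $\mathcal H_i(r,a)$ classifies $z$ by $(T_a(z),P_z(\xi))$. Its *depth* is $a$.
- For $i\ge1$, $\mathcal E_i(r,a)$ has the cells $U^0=U$ and $U^1=U+e_i$, for $U\in\mathcal H_{i-1}(r,a)$. Its depth is $a$.
- For $i\ge1$ and $a+b\le J+1$, the partition $\mathcal E_i(r,a)\vee\mathcal H_i(s,b)$ has depth $a+b$.
- For each query $Q$, the partition $\mathcal H_N(r,a)\vee Q$ further classifies $z$ by $Q(z)$. Its depth is $a$.

Cells are non-empty affine subspaces. Cells of different listed partitions are distinct objects, even when they coincide as sets.

Within $Z_i$, every cell is defined by conditions that each involve a single value $P_z(\xi)$. For $U^\beta$, this holds because $z_i$ is such a value and $P_{z^{(i-1)}}=P_z+\beta P_{e_i}$ when $z_i=\beta$. Consequently:

**(S)** If $U$ has level $i$ and $\tau\in Z_i\setminus U$, there is a point $\xi$ with $P_z(\xi)\ne P_\tau(\xi)$ for all $z\in U$.

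Each cell $U$ receives variables $x_U$ and $x_{U,\xi,\alpha}$, for $\xi\in\Omega$ and $\alpha\in\mathbb F_q$. We impose the following equations.

**E1.** $\sum_{U\in\Pi}x_U=x_\star$ for each listed partition $\Pi$, and $\sum_\alpha x_{U,\xi,\alpha}=x_U$.

**E2.** $x_{U,\xi,\alpha}=0$ if no $z\in U$ has $P_z(\xi)=\alpha$.

**E3.** If a listed partition $\Pi'$ refines a listed partition $\Pi$ of the same level, then for $U\in\Pi$,
$$x_{U,\xi,\alpha}=\sum_{U'\in\Pi',\ U'\subseteq U}x_{U',\xi,\alpha}.$$

**E4.** For $U\in\mathcal H_{i-1}(r,a)$,
$$x_{U,\xi,\alpha}=x_{U^0,\xi,\alpha}+x_{U^1,\xi,\alpha+P_{e_i}(\xi)}.$$

**E5.** For each seed $r$, the output $x_{Q,v}$ is the sum of $x_U$ over the cells of $\mathcal H_N(r,J)\vee Q$ on which $Q=v$.

The last family of equations is recursive. Put $N'=\lceil\sqrt N\rceil$. Since $N\ge N_0$, we have $(d+1)\log q\le N'$ and $q\le(N')^{150}$. A univariate polynomial of degree at most $d$ over $\mathbb F_q$ can thus be stored in $\mathbb F_2^{N'}$. Its $q$ evaluations, which ignore unused coordinates, form an admissible list of queries.

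**E6.** For each cell $U$ of depth $\kappa$ and each $(\xi,\eta)\in\Omega^2$, add a separate copy of the relaxation in dimension $N'$ for these queries, with parameter $L'=J+1-\kappa$. Equate its mass with $x_U$. Equate its output for the value $\alpha$ at $u\in\mathbb F_q$ with $x_{U,\xi+u\eta,\alpha}$.

All copies in a given dimension share one forest, of which only the levels actually used are drawn. The dimensions met in the recursion are distinct. Hence all forests satisfy the conclusion of Lemma II.3 with probability at least $1-2^{1-N_0}\ge2/3$.

#### 3) Construction of a sparse solution from a point

Given $z$, set $x_\star=1$ and $x_{Q,Q(z)}=1$. In each partition of level $i$, select the cell $U$ containing $z^{(i)}$. Set $x_U=1$, and set $x_{U,\xi,\alpha}=1$ for $\alpha=P_{z^{(i)}}(\xi)$. In its recursive copies, use the binary solutions for the polynomials $u\mapsto P_{z^{(i)}}(\xi+u\eta)$. Set all other variables to zero. Equations E1–E6 hold for every choice of forests, and the number of ones does not depend on $z$.

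There are $N^{O(1)}$ partitions. One of depth $\kappa$ has at most $2^\kappa N^{O(1)}$ cells. Each cell carries $N^{O(1)}$ copies, of size at most $2^{J+1-\kappa}(N')^{C_1}$ by induction. Thus, for an absolute constant $c$,

$$\text{size}\le2^LN^{c}(N')^{C_1},\qquad\text{weight}\le N^{c}(N')^{C_1}.$$

Since $N'\le N^{2/3}$, the required bounds follow once $C_1\ge3c$. Listing the cells, and deciding the conditions in E2 and E3, only requires linear algebra over $\mathbb F_2$. The running time is therefore polynomial in $2^LN$.

#### 4) Construction of a measure from a sparse solution

Assume that all forests satisfy the conclusion of Lemma II.3. By induction on the dimension, each recursive copy is $L'$-sound for its own parameter $L'$.

Let $x\ge0$ be a solution with $\|x\|_0\le2^L$. If $x_\star=0$, take $\nu=0$. Otherwise, rescale so that $x_\star=1$. For a cell $U$ of level $i$ and $\tau\in Z_i$, define

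$$\chi_\tau(U)=\frac1{|\Omega|}\sum_{\xi\in\Omega}x_{U,\xi,P_\tau(\xi)}.$$

This quantity lies in $[0,x_U]$ and is additive under refinement, by E1 and E3.

*a) Cells that do not contain $\tau$.* Call a cell of depth $\kappa$ *overloaded* if one of its recursive copies has more than $2^{J+1-\kappa}$ non-zero variables.

**Lemma II.4.** *If $U$ has level $i$ and is not overloaded, then $\chi_\tau(U)\le N^{-2}x_U$ for all $\tau\in Z_i\setminus U$.*

*Proof.* By (S) and E2, there is a point $\xi$ with $x_{U,\xi,P_\tau(\xi)}=0$. Fix $\eta$, and put $g(u)=P_\tau(\xi+u\eta)$. The copy indexed by $(\xi,\eta)$ yields a measure of mass at most $x_U$ on polynomials of degree at most $d$. This measure reproduces each output within $(N')^{-5}x_U$.

In particular, the polynomial $g$ has mass at most $(N')^{-5}x_U$, because the output for the value $g(0)$ at $0$ vanishes. Every other polynomial agrees with $g$ at no more than $d$ points. Therefore

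$$\frac1{q-1}\sum_{u\ne0}x_{U,\xi+u\eta,g(u)}\le\Big(2(N')^{-5}+\frac d{q-1}\Big)x_U\le N^{-2}x_U.$$

Now average over $\eta$. For each $u\ne0$, the point $\xi+u\eta$ is uniform in $\Omega$. ∎

*b) One refinement.* A *configuration* is a measure $w$ on $Z_i$, with a cell $U(\tau)\ni\tau$ of level $i$ for each $\tau$ in its support, such that:

- the cells are pairwise disjoint;
- their partitions form a chain under refinement;
- $w(\tau)\le\chi_\tau(U(\tau))$.

Passing to the finest partition of the chain gives

$$|w|\le\sum_\tau x_{U(\tau)}\le1.\tag{4}$$

**Lemma II.5.** *Given a configuration, choose for each $\tau$ a listed partition that refines the partition of $U(\tau)$, and whose depth $\kappa(\tau)$ satisfies $w(\tau)\le2^{1-\kappa(\tau)}$. Let $U'(\tau)$ be the cell of $\tau$ in it. Then there is a measure $w'\le w$ with $w'(\tau)\le\chi_\tau(U'(\tau))$ and*

$$1-|w'|\le\frac{1-|w|+N^{-8}}{1-N^{-2}}.$$

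*Proof.* Set $w'(\tau)=0$ if one of the new cells inside $U(\tau)$ is overloaded. That cell carries more than $2^{J+1-\kappa(\tau)}\ge2^Jw(\tau)$ non-zero variables. These variables are different for different $\tau$. The mass removed is therefore at most $2^{L-J}\le N^{-8}$.

For the other points, put $w'(\tau)=\min\{w(\tau),\chi_\tau(U'(\tau))\}$. By additivity and Lemma II.4,

$$w(\tau)-w'(\tau)\le N^{-2}\big(x_{U(\tau)}-x_{U'(\tau)}\big)\le N^{-2}\big(x_{U(\tau)}-w'(\tau)\big).$$

Summing and using (4), we get $|w|-|w'|\le N^{-8}+N^{-2}(1-|w'|)$, which is the claim. ∎

*c) Adding one coordinate.* For $i=0,\dots,N$, we construct a seed $r=(T,\xi)$, a measure $\nu_i$ on $Z_i$, and integers $0\le j(\sigma)\le J$ on its support. The seed and the integers depend on $i$, and satisfy the following conditions.

**I1.** $\nu_i$, with the cell of each $\sigma$ in $\mathcal H_i(r,j(\sigma))$, is a configuration.

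**I2.** $\nu_i(\sigma)\le2^{-j(\sigma)}$, and $\sum_\sigma2^{-j(\sigma)}\le2$.

**I3.** $\nu_i(T_a(\sigma))\le\Lambda2^{-a}$ for all $a\le j(\sigma)$.

For $i=0$, take any seed, unit mass at $0$, and $j(0)=0$. Condition I1 follows from E1 and E2.

Suppose that $r$, $\nu_{i-1}$ and $j$ have been constructed. We split the measure, choose a new seed, and move to its partitions.

*Splitting.* If $U$ is the cell of $\sigma$, then E4 gives

$$\chi_\sigma(U)=\chi_\sigma(U^0)+\chi_{\sigma+e_i}(U^1).$$

We can therefore divide $\nu_{i-1}(\sigma)$ between $\sigma$ and $\sigma+e_i$ to obtain a configuration with the cells $U^0$ and $U^1$. By I1, each $\sigma$ has its own positive variable $x_U$, so there are at most $2^{L+1}$ new points. Delete those of mass at most $2^{-J-1}$, at a total cost of at most $N^{-8}$.

Call the resulting measure $w$. For $\tau$ in its support, put

$$j_\tau=j(\tau^{(i-1)}),\qquad j'_\tau=\lfloor\log(1/w(\tau))\rfloor.$$

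By I2 and the definition of $j'_\tau$,

$$j_\tau\le j'_\tau\le J,\qquad\sum_\tau2^{-j_\tau}\le4,\qquad\sum_\tau2^{-j'_\tau}\le2.\tag{5}$$

*Choosing a tree.* Let $R_a(\tau)=\{z\in Z_i:z^{(i-1)}\in T_a(\tau^{(i-1)})\}$. By I3, $w(R_a(\tau))\le\Lambda2^{-a}$ for $a\le j_\tau$. Call $\tau$ *regular* for a tree $T'$ if

$$w(T'_b(\tau))\le\Lambda2^{-b}\qquad\text{for all }b\le j'_\tau,\tag{6}$$

$$w(R_a(\tau)\cap T'_b(\tau))\le\Lambda^22^{-a-b}\qquad\text{for all }a\le j_\tau,\ a+b\le j'_\tau.\tag{7}$$

For (6), apply Lemma II.3 to $w$ with $\omega=2^{-b}$. For (7), fix $(a,b)$ and apply it with $\omega=\Lambda2^{-a-b}$ to the restriction of $w$ to each class $R_a$ of mass at most $\Lambda2^{-a}$. In both cases, the points concerned satisfy $w(\tau)\le\omega$.

There are $O(N^2)$ choices of indices. Hence we can fix a tree $T'$ for which the non-regular points have mass $O(N^{-7})$.

*Choosing an evaluation point.* For $0\le h\le J$, define the following quantities, which depend on $\tau$:

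$$a_h=(j_\tau-h)_+,\qquad b_h=\min(h,j'_\tau),\qquad K_h(\tau)=R_{a_h}(\tau)\cap T'_{b_h}(\tau).$$

We have $j_\tau\le a_h+b_h\le j'_\tau$. By (5) and (7), the sum of $w(K_h(\tau))$ over regular $\tau$ is at most $4\Lambda^2$.

Given $\xi'\in\Omega$, say that $\tau'$ *collides* if there are an index $h$ and a regular $\tau\ne\tau'$ with $\tau'\in K_h(\tau)$ and $P_{\tau'}(\xi')=P_\tau(\xi')$. By (2), some $\xi'$ makes the colliding mass at most

$$(J+1)\cdot4\Lambda^2N^{-69}=O(N^{-7}).$$

Put $s=(T',\xi')$, and delete all non-regular and all colliding points.

*Moving to the new seed.* Consider the partitions

$$\Pi_h(\tau)=\mathcal E_i(r,a_h)\vee\mathcal H_i(s,b_h).$$

For fixed $h$, they form a chain as $\tau$ varies, since each pair $(a_h,b_h)$ has the form $(a,h)$ or the form $(0,b)$ with $b<h$. The cells of two surviving points are thus nested or disjoint. They cannot be nested, because the point of the smaller cell would collide. For the same reason, with $h=J$, their cells in $\mathcal H_i(s,j'_\tau)$ are pairwise disjoint.

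First use Lemma II.5 to pass from $\mathcal E_i(r,j_\tau)$ to $\Pi_0(\tau)$. Then, for $h=0,\dots,J-1$, do the following for all $\tau$ together.

1. Use Lemma II.5 to refine $\Pi_h(\tau)$ to $\mathcal E_i(r,a_h)\vee\mathcal H_i(s,b_{h+1})$. This is allowed because the depth is at most $j'_\tau+1$ and the current mass of $\tau$ is at most $2^{-j'_\tau}$.
2. Pass to the coarser partition $\Pi_{h+1}(\tau)$. This cannot decrease $\chi_\tau$, so we again have a configuration.

Finally, pass from $\Pi_J(\tau)$ to the coarser partition $\mathcal H_i(s,j'_\tau)$, and call the remaining measure $\nu_i$. With the seed $s$ and the integers $j'_\tau$, it satisfies I1. Conditions I2 and I3 follow from $\nu_i\le w$, (5) and (6).

We have used Lemma II.5 exactly $J+1$ times, so

$$1-|\nu_i|\le(1-N^{-2})^{-(J+1)}\big(1-|\nu_{i-1}|+O(N^{-7})\big).$$

Since $N(J+1)\le3N^2$, it follows that $1-|\nu_N|=O(N^{-6})$.

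*d) Recovering the outputs.* Put $\nu=\nu_N$, and let $r$ and $j$ be its seed and integers. For a query $Q$, apply Lemma II.5 with the partitions $\mathcal H_N(r,j(\tau))\vee Q$. This gives a measure $w_Q\le\nu$ with $1-|w_Q|=O(N^{-6})$.

The new cells are disjoint, and each is a union of cells of $\mathcal H_N(r,J)\vee Q$. By E1, E3 and E5, $x_{Q,v}\ge w_Q(Q^{-1}(v))$.

Thus the vectors $(x_{Q,v})_v$ and $(\nu(Q^{-1}(v)))_v$ both have mass at most $1$, and both dominate $(w_Q(Q^{-1}(v)))_v$. Their $\ell_1$ distance is at most $2(1-|w_Q|)=O(N^{-6})$, which is below $N^{-5}$ for $N\ge N_0$. This proves (1), and with it Proposition II.2 and Theorem II.1. ∎

## III. APPROXIMABILITY OF NON-NEGATIVE ℓ₀ MINIMIZATION PROBLEMS

We can now state the main result. Put $C=2C_0$.

**Theorem III.1.** *Assume (H$_\gamma$), and let*

$$\rho(n)=\frac{n}{(\log n)^{C/\gamma}}.$$

*No randomized polynomial-time algorithm performs any of the following tasks.*

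1. *Approximate $(\ell_0P+)$ with ratio $\rho(n)$, for any fixed $\lambda>0$. The same holds for $\min_{x\ge0}\|y-Ax\|_p^p+\lambda\|x\|_0$, for any fixed $p\ge1$.*
2. *Approximate $(\ell_0C+)$ with ratio $\rho(n)$, for any fixed $\epsilon\ge0$.*
3. *Given an instance of $(\ell_0C'+)$ with optimum zero and $n$ large, find $x\ge0$ with $\|x\|_0\le\rho(n)K$ and $\|y-Ax\|_2\le1$.*

*Proof.* Apply Theorem II.1 with $L=\lceil N^\gamma\rceil$, and add zero columns until $n=2^LN^{C_0}$. Since $\log n\ge N^\gamma$,

$$\rho(n)k\le2^L.\tag{8}$$

Suppose first that $Ax=y$ has no non-negative solution with at most $2^L$ non-zero entries. We claim that

$$x\ge0,\ \|x\|_0\le2^L\quad\Longrightarrow\quad\|y-Ax\|_\infty\ge m^{-n}.\tag{9}$$

Let $y'\ne y$ be the projection of $y$ on the cone generated by the columns in the support of $x$. By Carathéodory's theorem, $y'$ is a positive combination of linearly independent columns, which form a possibly empty matrix $B$. By optimality, $y-y'$ is orthogonal to these columns. Hence

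$$\|y-y'\|_2^2=\frac{\det([B,y]^T[B,y])}{\det(B^TB)}.$$

The numerator is a positive integer, and the denominator is at most $m^n$ by Hadamard's inequality. Thus $\|y-Ax\|_\infty^2\ge m^{-n-1}$, which gives (9).

Let $W$ be the least integer above $\max(1,\epsilon,\lambda2^L)$, omitting any parameter that the task does not have. Multiply $A$ and $y$ by $Wm^n$ to obtain $\tilde A$ and $\tilde y$. Run the supposed algorithm on $(\tilde A,\tilde y)$, with $K=k$ for the third task. Accept the formula if, within the algorithm's time bound, it returns $x$ with

$$x\ge0,\qquad\|x\|_0\le2^L,\qquad\|\tilde y-\tilde Ax\|_\infty<W.$$

If the formula is satisfiable, there is an exact fit with $k$ atoms. By (8), every successful run then accepts. In particular, for the first task, the returned objective is at most $\lambda2^L$, which bounds both the sparsity and the residual.

If the formula is unsatisfiable, (9) holds with probability at least $2/3$, and then acceptance is impossible. The total time is polynomial in $2^LN$, that is, $2^{O(N^\gamma)}$. This contradicts (H$_\gamma$). ∎

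If $L$ is instead a large constant multiple of $\log N$, the reduction takes polynomial time. It then shows NP-hardness under randomized reductions, with ratio $n^{1-\delta}$ for any fixed $\delta>0$.

For comparison, we record the standard upper bound obtained by grouping variables; see [17] for related algorithms.

**Proposition III.2.** *For each integer $1\le t\le n$, problems $(\ell_0P+)$ and $(\ell_0C+)$ can be approximated with ratio $\lceil n/t\rceil$ in time $2^t$ times a polynomial in the input length. In the same time, one can find $x\ge0$ with at most $\lceil n/t\rceil K$ non-zero entries and squared residual at most the optimum of $(\ell_0C'+)$.*

*Proof.* Split the atoms into $t$ groups of size at most $\lceil n/t\rceil$. For every union of groups, solve non-negative least squares, which takes polynomial time [18]. The support of an optimum $x^*$ meets at most $\|x^*\|_0$ groups. Their union gives a residual no larger than that of $x^*$, with at most $\lceil n/t\rceil\|x^*\|_0$ atoms. Return the best candidate that meets the relevant constraint. ∎

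Taking $t=\lceil\log n\rceil$ shows that, if NP ⊄ BPSUBEXP, the best polynomial-time ratio for $(\ell_0P+)$ and $(\ell_0C+)$ is $n/(\log n)^{\Theta(1)}$.

For two other measures of fit, the sign constraint can be dropped.

**Corollary III.3.** *Assume (H$_\gamma$). For $p\in\{1,\infty\}$ and any fixed rational $\epsilon>0$, no randomized polynomial-time algorithm approximates*

$$\min\{\|x\|_0:\ x\in\mathbb R^n,\ \|y-Ax\|_p\le\epsilon\}$$

*with ratio $\rho(n)$.*

*Proof.* Take the padded, unscaled system from the proof of Theorem III.1. For $p=\infty$, impose $|2x_j-1|\le1$ for all $j$ and $|(Ax-y)_i\pm1|\le1$ for all $i$. For $p=1$, impose

$$\|x\|_1+2\Big|k-\sum_jx_j\Big|+\|y-Ax\|_1\le k.$$

After rescaling, each is a constraint of the required form. Each forces $x\ge0$ and $Ax=y$, and is satisfied by the binary solution of Theorem II.1 when the formula is satisfiable. Conclude with (8). ∎

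## IV. CONCLUSION

Assuming NP ⊄ BPSUBEXP, we have determined the approximability of non-negative ℓ₀ minimization up to the exponent of a logarithm. Exhaustive search over $\log n$ groups of atoms is within a polylogarithmic factor of the best polynomial-time guarantee.

The main remaining question is whether the same bound holds for least squares without sign constraints. Our proof uses non-negativity in (4) and whenever cells are merged, so it does not apply to that case.

Three further points remain open. The constant $C$ is large, and we have not tried to minimize it. The reduction is randomized, although only through Lemma II.3. Finally, the rescaling in Theorem III.1 produces entries of polynomial bit length, and we do not claim that theorem for entries of polynomial magnitude.
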